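# Quasi-polynomial approximate inference in positive dynamic mean networks over dense and expanding structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive relational Bayesian networks can describe $n$ interacting objects over $T$ time steps, but tracking the joint state of the objects takes time exponential in $n$. We show that a natural class of these models admits much faster inference. We fix a network whose probabilistic relations are time-indexed attributes of single objects, whose conditional probabilities are bounded away from 0 and 1, and whose combination functions are twice continuously differentiable functions of the mean. Every mean must range over dense neighborhoods, or over the neighborhoods of a sufficiently good expander. The probability of arbitrary evidence can then be approximated with relative error $\varepsilon$ in randomized time $(nT/\varepsilon)^{O(\log n)}$. No symmetry between objects is needed, and the total strength of their interaction need not be small. Under the randomized exponential time hypothesis the logarithmic exponent is optimal: one network in the class, with non-analytic combination functions, admits no factor-2 approximation in time $n^{o(\log n)}$, even for $T\le\log n$.

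**Keywords:** relational Bayesian networks, dynamic Bayesian networks, approximate inference, mean-field interaction, exponential time hypothesis

## 1. Introduction

### 1.1. From one individual to a population

Suppose that an infection is monitored in a population of $n$ individuals for $T$ days. We know who was in contact with whom on each day, and some individuals have been tested on some days. As a recursive relational Bayesian network (RRBN) [13], a simple model reads

$$
\begin{aligned}
F_{\mathtt{ill}}(t,v)\equiv{}&0.9\,\mathtt{ill}(t-1,v)\\
&+(1-\mathtt{ill}(t-1,v))\bigl(0.01+0.8\,mean\{\!|\mathtt{ill}(t-1,w)\mid w;\,contact(t,v,w)|\!\}\bigr),\\
F_{\mathtt{test}}(t,v)\equiv{}&0.95\,\mathtt{ill}(t,v)+0.05\,(1-\mathtt{ill}(t,v)).
\end{aligned}\tag{1}
$$

We would like to know the probability that a given person was ill on a given day, conditional on all test results.

For one individual this is a small hidden Markov model. For the population it is a hidden Markov model with $2^n$ hidden states. The states cannot simply be merged by counting the ill, because individuals differ in their contacts and in their test histories.

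Two kinds of dependence meet here. An individual depends strongly on its own past. It also depends weakly on each of many other individuals, and these weak dependencies add up to a strong collective effect. Most formulas that mention both the previous state and a proportion produce this combination.

Jaeger [13] compiles RRBNs with *noisy-or* and *mean* into standard Bayesian networks of polynomial size, and asks which conditions make inference in them efficient as the domain grows. We study the approximate version of that question for models such as (1).

### 1.2. Inference paradigms

#### 1.2.1. Exact and lifted inference

Exact methods rely on small treewidth or on interchangeable objects. Neither is available in (1). General relational languages face complexity barriers already as a function of the domain size [12], and evidence on binary relations makes lifted inference hard even for simple models [23].

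#### 1.2.2. Sampling and approximate filtering

Without extreme probabilities, likelihood weighting is efficient when few atoms are observed [8]. Here the number of observations can be of order $nT$.

Particle filters have been developed for relational and agent-based dynamic models [16,22], but in high dimension their weights can collapse [3]. The factored filter of Boyen and Koller [5] keeps the expected error bounded over time, at a level set by the chosen factorization. Rebeschini and van Handel [21] obtain dimension-free local error bounds under a weak-interaction condition. Kearns and Saul [17] treat networks with small weights, with an accuracy that depends on the network size and the amount of evidence. These results do not give a prescribed relative error for arbitrary evidence in (1).

#### 1.2.3. Regularity and spectral methods

For dense Markov random fields, regularity methods approximate the logarithm of the partition function, with an additive error proportional to the total interaction [14]. Gibbs sampling mixes rapidly when the Hessian of the log-density has small norm [2].

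The closest earlier result is due to Koehler, Lee and Risteski [18]. They obtain relative approximations for Ising models whose interaction matrix has only a few eigenvalues outside a short interval. Their running time is exponential in the number of these eigenvalues. In a dynamic model the collective effects contribute such eigenvalues at every time step, and strong individual persistence can contribute on the order of $nT$ more.

### 1.3. Results

Section 2 defines *dynamic mean networks*. Their probabilistic relations are attributes $\mathtt r(t,v)$, and their formulas may nest smooth functions of means to any depth. We require conditional probabilities bounded away from 0 and 1. We also require that the neighborhoods over which means are taken be *diffuse*, a condition met by dense graphs and by sufficiently good expanders. Apart from this, the predefined relations are arbitrary.

For every fixed network of this kind, theorem 4.5 approximates the probability of any evidence within a factor $e^{\varepsilon}$, in time

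$$
(nT/\varepsilon)^{O(1)}\cdot n^{O(\min\{T,\ \log(nT/\varepsilon)\})}.
$$

This is polynomial for a bounded horizon and quasi-polynomial for every horizon. The constants depend on the network and on the parameters of the two conditions, and they are large.

Theorem 5.1 gives a network in the class for which time $n^{o(\log n)}$ is impossible under the randomized exponential time hypothesis. When $T$ and $1/\varepsilon$ are polynomial in $n$, the worst-case complexity over the class is therefore $n^{\Theta(\log n)}$. Theorem 5.2 shows that four natural relaxations of the assumptions each make approximation NP-hard.

The algorithm attaches to every time step a bounded number of noisy counts of objects. Section 3 determines what should be counted. Section 4 shows that, once the counts are fixed, Gibbs sampling mixes rapidly and correlations decay exponentially in time. Neither property is assumed of the original model. The counts then form an approximate Markov chain of logarithmic order, which can be summed out directly.

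We use several known techniques. Section 3 adapts weak regularity [10] and its sparse versions [7,15]. Gaussian auxiliary variables are used to remove large eigenvalues in [18]. The symmetrization in lemma 4.3 is the Bochner method of Boudou, Caputo, Dai Pra and Posta [4], of which [6,24] are recent applications. Lemma 4.4 is the finite propagation argument for interacting particle systems [20].

## 2. Dynamic mean networks

We use the syntax and semantics of [13]. Probability formulas are built from constants, indicators of probabilistic atoms, convex combinations $F_1F_2+(1-F_1)F_3$, and expressions

$$comb\{\!|F_1,\dots,F_k\mid \boldsymbol w;c|\!\}.$$

The last construct collects the values of $F_1,\dots,F_k$ for all $\boldsymbol w$ satisfying $c$ and applies $comb$ to that multiset. The constraint $c$ is a quantifier-free formula in the predefined relations. By convention $mean\,\emptyset=0$, so $mean\{\!|1\mid\emptyset;c|\!\}$ is the indicator of $c$.

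An RRBN $\Phi$ has one formula $F_{\mathtt r}$ for every probabilistic relation $\mathtt r\in R$. If the dependencies between ground atoms are acyclic on an input structure $\mathcal D$, the product of the resulting conditional probabilities is a distribution $P_{\mathcal D}$.

Our structures consist of time points $1,\dots,T$ and a set $V$ of $n\ge2$ objects. We write $\mathtt s(t-1,w)$ for the mean of $\mathtt s(t',w)$ over the immediate predecessors $t'$ of $t$. Its value at $t=1$ is 0.

**Definition 2.1.** A combination function is *smooth* if it has the form $mean_g\,M=g(mean\,M)$ for a twice continuously differentiable $g:[0,1]\to[0,1]$.

The identity gives *mean*. Sigmoids give logistic regression on proportions.

**Definition 2.2.** A *dynamic mean network* is an RRBN in which every probabilistic relation has one time argument and one object argument, and every $F_{\mathtt r}(t,v)$ is built from

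1. constants, and indicators $\mathtt s(t,w)$ and $\mathtt s(t-1,w)$ for object variables $w$;
2. convex combinations;
3. smooth combination functions that bind no variable, with an arbitrary constraint;
4. smooth combination functions that bind one object variable $w$, with a constraint $c(t,u,w)$ that mentions at most one other object variable $u$.

A constraint used in rule 4 is a *guard*. Its *matrix* at time $t$ has entry $A(u,w)=1/|\{w':c(t,u,w')\}|$ if $c(t,u,w)$ holds, and 0 otherwise.

Through rule 3, predefined relations of any arity may occur inside a mean. Recursion within one time step is allowed as long as it is acyclic.

We write $J$ for the all-ones matrix, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

**Definition 2.3.** A nonnegative $n\times n$ matrix $A$ is *$(K,\lambda)$-diffuse* if its row and column sums are at most $K$ and

$$A\le (K/n)J+A^\circ\quad\text{entrywise, for some }A^\circ\text{ with }\|A^\circ\|\le\lambda .$$

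A structure $\mathcal D$ is *$(\eta,K,\lambda)$-admissible* for $\Phi$ if $P_{\mathcal D}$ is defined, all values of all $F_{\mathtt r}(t,v)$ lie in $[\eta,1-\eta]$, and all guard matrices are $(K,\lambda)$-diffuse.

**Example 2.4.** A mean over all objects has a $(1,0)$-diffuse matrix. If every nonempty neighborhood of a guard has at least $n/K$ elements, its matrix is $(K,0)$-diffuse.

A regular graph whose nontrivial normalized eigenvalues have absolute value at most $\lambda$ gives a $(1,\lambda)$-diffuse matrix. For fixed $\Delta\ge3$, almost all large $\Delta$-regular graphs qualify with $\lambda=3/\sqrt\Delta$ [9]. Any subgraph in which each vertex keeps a fraction $1/K$ of its neighbors gives a $(K,K\lambda)$-diffuse matrix. The graph may change at every time step.

Throughout sections 3 and 4 we fix $\Phi$, $\eta>0$ and $K\ge1$. We assume that the constants and the functions $g$ in $\Phi$ can be evaluated in polynomial time. Polynomially many bits suffice in all computations, and we suppress rounding errors. Logarithms are natural.

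## 3. One time step

Let $\Sigma=\{0,1\}^R$, and let $x_{t,v}\in\Sigma$ collect the attributes of $v$ at time $t$. We add a fixed dummy state $x_{0,v}$. The *transition* of $v$ at time $t$ is $y_{t,v}=(x_{t-1,v},x_{t,v})$, an element of $\Gamma=\Sigma^2$. Then

$$P_{\mathcal D}(x)=\exp\sum_{t=1}^T H_t(y_t),\tag{2}$$

where $H_t:\Gamma^V\to\mathbb R$ is given by

$$H_t=\sum_{v\in V}\sum_{\mathtt r\in R}\Bigl(\mathtt r(t,v)\log F_{\mathtt r}(t,v)+(1-\mathtt r(t,v))\log(1-F_{\mathtt r}(t,v))\Bigr).\tag{3}$$

For a function $f$ on a finite product space, $\nabla_af$ denotes the largest change of $f$ caused by changing coordinate $a$. For $a\ne b$ put

$$\nabla_{ab}f=\max_{y,\sigma,\sigma'}\bigl|f(y^{a\leftarrow\sigma,b\leftarrow\sigma'})-f(y^{a\leftarrow\sigma})-f(y^{b\leftarrow\sigma'})+f(y)\bigr|.$$

A vector $u\in\mathbb R^{V\times\Gamma}$ is *balanced* if each block $u_v=u(v,\cdot)$ sums to zero. For balanced $u$, the role of the Hessian is played by

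$$Q_f(y;u)=\sum_{v\ne w}\sum_{\sigma,\sigma'}u(v,\sigma)\,u(w,\sigma')\,f(y^{v\leftarrow\sigma,w\leftarrow\sigma'}).$$

Balance lets us replace the value of $f$ in this sum by the mixed difference. Hence

$$|Q_f(y;u)|\le\sum_{v\ne w}\nabla_{vw}f\,\|u_v\|_1\|u_w\|_1\le|\Gamma|\Bigl(\max_v\sum_{w\ne v}\nabla_{vw}f\Bigr)\|u\|^2.\tag{4}$$

We identify a partition of $V$ with the orthogonal projection $\Pi$ that averages over its classes. It acts on $\mathbb R^{V\times\Gamma}$ separately for each $\sigma$, and it preserves balance. Our goal is to show that $Q_{H_t}(y;u)$ essentially depends only on $\Pi u$, for one partition of bounded size that serves all $y$.

### 3.1. Terms

A *context* is a finite rooted tree of object variables with a guard on each edge. An assignment $\omega$ of objects to its nodes has weight

$$\mathrm{wt}(\omega)=\prod_{i\to j}A_{i\to j}(\omega_i,\omega_j),$$

where $A_{i\to j}$ is the matrix of the guard at the time under consideration. The variables in scope at a subformula of $F_{\mathtt r}(t,v)$ form a context with root $v$. Each bound variable is attached to the other object variable of its guard, or to the root if there is none.

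**Lemma 3.1.** Consider a context with $m$ nodes, in a structure whose guard matrices have column sums at most $K$.

(a) The total weight is at most $n$. The assignments with $\omega_i=a$ have total weight at most $K^m$.

If the guard matrices are $(K,\lambda)$-diffuse and $n\ge1/\lambda$, the following also hold, with $K'\ge1$ depending only on $K$ and $m$.

(b) The non-injective assignments with $\omega_i=a$ have total weight at most $K'\lambda$.

(c) For $i\ne j$, the matrix $A^{ij}(a,b)=\sum_{\omega_i=a,\,\omega_j=b}\mathrm{wt}(\omega)$ is $(K',K'\lambda)$-diffuse. In particular, its entries are at most $2K'\lambda$.

*Proof.* Guard matrices have row sums at most 1, which bounds the total weight. Now root the tree at $i$ and sum out the nodes from the leaves. Each contributes a factor at most $K$. This proves (a).

If two specified nodes must coincide, the one summed out first has only one possible value. It contributes at most $K/n+\lambda\le(K+1)\lambda$. Summing over pairs of nodes gives (b).

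Diffuseness is preserved by transposition and by decreasing entries. If $A_1,A_2$ are $(K,\lambda)$-diffuse, then $\|A_1\|\le K$ and $A_1A_2\le(K^2/n)J+A_1A_2^\circ$. So $A_1A_2$ is $(K^2,K\lambda)$-diffuse. Finally, $A^{ij}$ is at most $K^m$ times the product of the guard matrices, or their transposes, along the path from $i$ to $j$. □

A *term* over a context is an expression with values $\tau(\omega,y)$. The basic terms are real constants, indicators of constraints, and single bits of some $y_{\omega_i}$. Further terms are formed by sums, by products, and by two more operations:

- *composition* $g(\tau)$, where $g$ is $C^2$ on a compact interval containing the values of $\tau$;
- *averaging* $\sum_wA(\omega_i,w)\,\tau(\omega w,y)$, which removes a leaf from the context.

A term built without composition is *polynomial*. By (3), there is a term $h$ over the one-node context such that $H_t(y)=\sum_vh(v,y)$.

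Let $\|\tau\|_*$ be the sum of the four quantities

$$
\begin{aligned}
N_0&=\sup|\tau|,& N_1&=\sup_\omega\sum_b\nabla_b\tau(\omega),\\
N_2&=\sup_a\sum_\omega\mathrm{wt}(\omega)\nabla_a\tau(\omega),\qquad& N_3&=\sup_a\sum_\omega\mathrm{wt}(\omega)\sum_{b\ne a}\nabla_{ab}\tau(\omega).
\end{aligned}
$$

Each supremum also ranges over all times and all structures that are $(\eta,K,\lambda)$-admissible for some $\lambda$.

**Lemma 3.2.** Every term $\tau$ has $\|\tau\|_*<\infty$ and is a $\|\cdot\|_*$-limit of polynomial terms.

*Proof.* A basic term has finite norm by lemma 3.1(a). Averaging increases none of the four quantities. The discrete product rule gives

$$\nabla_{ab}(\tau\tau')\le N_0(\tau)\nabla_{ab}\tau'+N_0(\tau')\nabla_{ab}\tau+\nabla_a\tau\,\nabla_b\tau'+\nabla_b\tau\,\nabla_a\tau'.$$

Together with its first-order version, this yields $\|\tau\tau'\|_*\le\|\tau\|_*\|\tau'\|_*$.

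For a composition, interpolate bilinearly between the four values of $\tau$ in a mixed difference. Integrating the mixed derivative of $g$ of this interpolation gives

$$\nabla_{ab}\,g(\tau)\le\|g'\|_\infty\nabla_{ab}\tau+\|g''\|_\infty\nabla_a\tau\,\nabla_b\tau .$$

Thus $\|g(\tau)\|_*\le\|g\|_{C^2}(1+\|\tau\|_*)^2$.

Polynomials are dense in $C^2$, so $g(\tau)$ is a limit of terms $p(\tau)$ with $p$ a polynomial. Sums, products and averaging are continuous in $\|\cdot\|_*$. The lemma follows by induction on $\tau$. □

Summing a polynomial term over the root of the one-node context gives a finite linear combination of *tree sums*

$$\sum_\omega\mathrm{wt}(\omega)\,\psi(\omega,y_\omega),\qquad|\psi|\le1,\tag{5}$$

where $y_\omega=(y_{\omega_i})_i$. To see this, expand all products and give the factors disjoint copies of their bound variables. The trees and coefficients do not depend on the structure, and $\psi$ can be computed from it in polynomial time.

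### 3.2. Regular partitions

For an $n\times n$ matrix $W$, let $|W|$ be its entrywise absolute value. Let $\|W\|_\square$ be the maximum of $|\varphi^\top W\varphi'|/n$ over $\varphi,\varphi'\in[-1,1]^V$.

**Lemma 3.3.** Suppose $|W|$ is $(K,\lambda)$-diffuse. Let $u,u'$ be unit vectors, and obtain $\bar u,\bar u'$ by setting to zero all entries larger than $\theta/\sqrt n$ in absolute value. Then

$$|u^\top Wu'-\bar u^\top W\bar u'|\le2(K/\theta+\lambda).$$

Consequently $\|W\|\le\theta^2\|W\|_\square+2(K/\theta+\lambda)$.

*Proof.* The vector $e=u-\bar u$ has $\|e\|_1\le\sqrt n/\theta$. Hence

$$|e^\top Wu'|\le(K/n)\|e\|_1\|u'\|_1+\lambda\le K/\theta+\lambda .$$

The same estimate applies to $\bar u^\top W(u'-\bar u')$. □

**Lemma 3.4.** For all $K\ge1$ and $\delta>0$ there are $\lambda>0$ and $k$ with the following property. Given $W$ such that $|W|$ is $(K,\lambda)$-diffuse, one can compute in polynomial time a partition $\Pi$ with at most $k$ classes and $\|W-\Pi W\Pi\|\le\delta$.

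*Proof.* Start with the trivial partition. Since $\Pi J\Pi=J$, the matrix $|W-\Pi W\Pi|$ is always $(2K,2\lambda)$-diffuse.

Suppose $\|W-\Pi W\Pi\|>\delta$, and take a pair of top singular vectors. Truncate them with $\theta=16K/\delta$. For $\lambda\le\delta/16$ this lowers the bilinear form by at most $\delta/2$. Round the entries toward zero to multiples of $\delta/(16K\sqrt n)$, which costs at most $\delta/4$.

We obtain two vectors of norm at most 1 on which $W-\Pi W\Pi$ has value at least $\delta/4$. Each takes at most $b=b(K,\delta)$ different values. Refine $\Pi$ by their level sets to get $\Pi'$. In Frobenius norm, $\|\Pi'W\Pi'-\Pi W\Pi\|_F\ge\delta/4$. By orthogonality, $\|\Pi W\Pi\|_F^2$ therefore grows by at least $\delta^2/16$.

On the other hand, a partition with at most $k$ classes satisfies

$$\|\Pi W\Pi\|_F\le\|(K/n)J+\Pi A^\circ\Pi\|_F\le K+\lambda\sqrt k,$$

where $A^\circ$ witnesses that $|W|$ is diffuse. Choose an integer $j>16(K+1)^2/\delta^2$, put $k=b^{2j}$, and require $\lambda\le1/\sqrt k$. The process then stops after fewer than $j$ refinements. □

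With a tree sum (5) on $m$ nodes we associate the multilinear form

$$\Lambda(f_1,\dots,f_m)=\sum_\omega\mathrm{wt}(\omega)\sum_{\boldsymbol\sigma\in\Gamma^m}\psi(\omega,\boldsymbol\sigma)\prod_{i=1}^mf_i(\omega_i,\sigma_i).$$

**Lemma 3.5.** For all $m$ and $\delta>0$ there are $\lambda>0$ and $k$ with the following property. Given a form $\Lambda$ with $(K,\lambda)$-diffuse guard matrices, one can compute in polynomial time a partition $\Pi$ with at most $k$ classes such that

$$|\Lambda(f_1,\dots,f_m)|\le\delta n$$

whenever all $f_i$ have values in $[-1,1]$ and $\Pi f_i=0$ for some $i$.

*Proof.* The conclusion is preserved when $\Pi$ is refined. We use induction on $m$. For $m=1$, group the objects so that each $\psi(\cdot,\sigma)$ varies by at most $\delta/|\Gamma|$ within a class.

For $m>1$, let node $m$ be a leaf with parent $p$ and guard matrix $A$. Write $\omega'$ for an assignment to the other nodes. For $\boldsymbol\sigma\in\Gamma^m$ define

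$$M_{\boldsymbol\sigma}(\omega',w)=\sqrt{\mathrm{wt}(\omega')}\,A(\omega'_p,w)\,\psi(\omega'w,\boldsymbol\sigma).$$

Then $|M_{\boldsymbol\sigma}^\top M_{\boldsymbol\sigma}|\le K^mA^\top A$, which is $(K^{m+2},K^{m+1}\lambda)$-diffuse. Apply lemma 3.4 with accuracy $\rho^2$ to each $M_{\boldsymbol\sigma}^\top M_{\boldsymbol\sigma}$, and let $\Pi_0$ be the common refinement. For $\varphi\in\mathbb R^V$ we get

$$\|M_{\boldsymbol\sigma}\varphi\|^2\le\rho^2\|\varphi\|^2+K^{m+2}\|\Pi_0\varphi\|^2 .$$

The total weight of the $\omega'$ is at most $n$. So if $f_1,\dots,f_{m-1}$ are bounded by 1, the Cauchy–Schwarz inequality gives

$$|\Lambda(f_1,\dots,f_{m-1},f)|\le C\sqrt n\,(\rho\|f\|+\|\Pi_0f\|),\tag{6}$$

with $C=C(K,m,|\Gamma|)$. Choose $\rho$ such that $3C\rho\sqrt{|\Gamma|}\le\delta/2$. Then (6) settles the case $i=m$.

For $i<m$, let $f^*$ be $\Pi_0f_m$ rounded toward zero to multiples of $\rho$. By (6), replacing $f_m$ with $f^*$ changes $\Lambda$ by at most $\delta n/2$. The possible functions $f^*$ are bounded in number and can be listed. For each of them, $\Lambda(\cdot,\dots,\cdot,f^*)/|\Gamma|$ is a form of the same kind on $m-1$ nodes. Apply the induction hypothesis to these forms with accuracy $\delta/(2|\Gamma|)$, and take the common refinement of all resulting partitions and $\Pi_0$. □

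### 3.3. The structure theorem

In the next statement $B_0$ does not depend on $\delta$. This matters in section 4, where $\delta$ will be chosen as a function of $B_0$.

**Theorem 3.6.** There is a constant $B_0\ge1$ such that for every $\delta>0$ there are $\lambda>0$ and $k$ with the following property. For every $(\eta,K,\lambda)$-admissible structure with $n\ge1/\lambda$ and every $t$, one can compute in polynomial time a partition $\Pi_t$ into classes of size at least $n/k$ such that

(a) $\nabla_vH_t\le B_0$ and $\sum_{w\ne v}\nabla_{vw}H_t\le B_0$ for all $v$;

(b) $\nabla_{vw}H_t\le\delta$ for all $v\ne w$;

(c) $Q_{H_t}(y;u)\le\delta\|u\|^2+B_0\|\Pi_tu\|^2$ for all $y$ and all balanced $u$.

*Proof.* Put $B_0=\max\{1,|\Gamma|\,\|h\|_*\}$. This gives (a).

Using lemma 3.2, fix a polynomial term within $\delta/(8|\Gamma|)$ of $h$, and expand it into tree sums. Set every $\psi$ to zero on non-injective assignments, and call the result $\hat H$. By lemma 3.1(b), for small enough $\lambda$,

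$$\max_v\sum_{w\ne v}\nabla_{vw}(H_t-\hat H)\le\frac{\delta}{4|\Gamma|}.\tag{7}$$

A tree sum has mixed differences at most $4\sum_{i\ne j}A^{ij}(v,w)$. Lemma 3.1(c) and (7) therefore give (b) for small $\lambda$.

For (c), consider one tree sum of $\hat H$. Fix $y$, nodes $i\ne j$ and $\sigma,\sigma'\in\Gamma$. Let $W(a,b)$ be the sum of $\mathrm{wt}(\omega)\psi(\omega,\boldsymbol\sigma)$ over all $\omega$ with $\omega_i=a$ and $\omega_j=b$, where $\boldsymbol\sigma$ is $y_\omega$ with entries $i,j$ replaced by $\sigma,\sigma'$. Then $|W|\le A^{ij}$.

Only injective assignments contribute to the tree sum. By balance, an assignment contributes to the $(v,w)$ part of $Q$ only if it contains both $v$ and $w$. So the form $Q$ of the tree sum is exactly

$$\sum_{i\ne j}\sum_{\sigma,\sigma'}u(\cdot,\sigma)^\top W\,u(\cdot,\sigma'),\tag{8}$$

with $W$ depending on $y,i,j,\sigma,\sigma'$.

Apply lemma 3.5 with an accuracy $\delta'<1$ to all tree sums of $\hat H$. Let $\Pi'$ be the common refinement, with at most $k'$ classes. Obtain $\Pi=\Pi_t$ by merging all classes smaller than $\delta'n/k'$ into a largest class. For $\varphi\in[-1,1]^V$ we then have $\|\Pi\varphi-\Pi'\varphi\|_1\le4\delta'n$. Write

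$$\varphi^\top(W-\Pi W\Pi)\varphi'=(\varphi-\Pi\varphi)^\top W\varphi'+(\Pi\varphi)^\top W(\varphi'-\Pi\varphi').$$

Each summand is a value of $\Lambda$, with the indicator function of $y$ in the slots other than $i,j$. Split $\varphi-\Pi\varphi$ into $\varphi-\Pi'\varphi$ and $\Pi'\varphi-\Pi\varphi$. The first part contributes at most $2\delta'n$ by lemma 3.5, and the second at most $4K'\delta'n$ by lemma 3.1(c). The same holds for $\varphi'$. Hence $\|W-\Pi W\Pi\|_\square\le12K'\delta'$, and lemma 3.3 gives

$$\|W-\Pi W\Pi\|\le12K'\theta^2\delta'+4K'(1/\theta+\lambda).$$

Choose first $\theta$, then $\delta'$, then $\lambda$. The right side becomes as small as we wish, uniformly in $y$. By (8) we can ensure

$$|Q_{\hat H}(y;u)-Q_{\hat H}(y;\Pi u)|\le\tfrac{\delta}{2}\|u\|^2 .$$

With (4) and (7), it follows that $Q_{H_t}(y;u)\le\delta\|u\|^2+Q_{H_t}(y;\Pi u)$. By (4), the last term is at most $B_0\|\Pi u\|^2$. □

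## 4. Inference

Let $I$ be an instantiation of some ground atoms. For each *site* $a=(t,v)$ it leaves a nonempty set $\Sigma_a\subseteq\Sigma$ of possible states, with $\Sigma_{(0,v)}$ a singleton. Put $X=\prod_a\Sigma_a$. We have to approximate the sum of (2) over $X$.

### 4.1. Flat chains

We first study what happens when the term $B_0\|\Pi_tu\|^2$ is absent.

**Definition 4.1.** A function $G:\Gamma^V\to\mathbb R$ is *$(B,\delta)$-flat* if

$$\nabla_vG\le B,\qquad\sum_{w\ne v}\nabla_{vw}G\le B,\qquad\nabla_{vw}G\le\delta,\qquad Q_G(y;u)\le\delta\|u\|^2$$

for all $v\ne w$, all $y$ and all balanced $u$. A *$(B,\delta)$-flat chain* is a distribution $\mu(x)\propto\exp\sum_{t=1}^TG_t(y_t)$ on $X$ in which every $G_t$ is $(B,\delta)$-flat.

Flatness is preserved under multiplication by a number in $[0,1]$. Since $B$ may be large, each object can still depend strongly on its own past.

Let $E_a$ be conditional expectation under $\mu$ given all sites except $a$, and let $\mathrm{Var}_a$ be the corresponding variance. Put

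$$D_a=\mathrm{Id}-E_a,\qquad\mathcal L_v=\sum_tD_{(t,v)},\qquad\mathcal L=\sum_v\mathcal L_v.$$

Thus $e^{-r\mathcal L}$ describes the continuous-time Gibbs sampler. Its Dirichlet form is $\mathcal E(f)=\mathbb E[f\mathcal Lf]=\sum_a\mathbb E\,\mathrm{Var}_af$. Its *gap* is the least nonzero eigenvalue of $\mathcal L$.

**Lemma 4.2.** There is $\gamma_0>0$, depending only on $B$ and $|\Sigma|$, such that in every $(B,\delta)$-flat chain

$$\mathbb E[(\mathcal L_vf)^2]\ge\gamma_0\,\mathbb E[f\mathcal L_vf]\qquad\text{for all }v\text{ and }f.$$

*Proof.* Fix the trajectories of all other objects. The trajectory of $v$ is then a Markov chain whose pair potentials have oscillation at most $B$. It suffices to bound the gap of its Gibbs sampler, for which we use the standard block argument.

Under any conditioning on other sites, each allowed state of a site has probability at least $p=e^{-2B}/|\Sigma|$. Let $\ell=\lceil2/p\rceil+1$. Resample every interval of $\ell$ consecutive integers, intersected with $\{0,\dots,T\}$, at rate 1.

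Consider two trajectories that differ at one site. The $\ell$ blocks containing it remove the difference. At most two other blocks have different conditional laws in the two trajectories. In such a block, couple the copies site by site, moving away from the difference. They merge with probability at least $p$ at each step and then stay together. This creates at most $1/p$ new differences in expectation.

So the expected Hamming distance contracts at rate at least $\ell-2/p\ge1$. For a reversible chain, a contraction rate on neighboring states is a lower bound on the gap [19, theorems 13.1 and 14.6].

Within a block, the conditional law has density between $e^{-(\ell+1)B}$ and $e^{(\ell+1)B}$ with respect to a uniform product measure. By comparison with that measure, the variance in a block is at most a constant times the sum of its expected single-site variances. Each site lies in $\ell$ blocks, and the claim follows. □

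**Lemma 4.3.** For every $B$ there are $\delta_0,\gamma>0$, depending only on $B$ and $|\Sigma|$, such that every $(B,\delta_0)$-flat chain has gap at least $\gamma$.

*Proof.* Consider a $(B,\delta)$-flat chain with $\delta\le1/2$. Let $\sum'$ denote summation over ordered pairs of sites that belong to different objects. By lemma 4.2,

$$\mathbb E[(\mathcal Lf)^2]\ge\gamma_0\,\mathcal E(f)+{\sum}'\,\mathbb E[D_af\,D_bf].\tag{9}$$

Put $G=\sum_tG_t$, regarded as a function of $x$. For sites of different objects put $m_{ab}=\nabla_{ab}G$. A site occurs in at most two of the $G_t$, so

$$m_{ab}\le2\delta,\qquad\sum_bm_{ab}\le4B.\tag{10}$$

*Step 1: one pair of sites.* Fix all sites except $a,b$. Write their joint law as

$$\nu(s,s')=\nu_a(s)\,\nu_b(s')\,(1+\kappa(s,s')),$$

where $\nu_a,\nu_b$ are its marginals. At the current state $(i,j)$, the resampling distributions are

$$c_a(s)=\nu_a(s)(1+\kappa(s,j)),\qquad c_b(s')=\nu_b(s')(1+\kappa(i,s')).$$

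The weight $\nu(i,j)\,c_a(s)\,c_b(s')\,(1+\kappa(s,s'))$ is invariant under each of the swaps $i\leftrightarrow s$ and $j\leftrightarrow s'$. Averaging $(f(s,j)-f(i,j))(f(i,s')-f(i,j))$ over these swaps gives

$$\tfrac14\bigl(f(s,s')-f(s,j)-f(i,s')+f(i,j)\bigr)^2\ge0 .$$

Let $\xi_a(s)=c_a(s)(f(x^{a\leftarrow s})-f(x))$, so that $D_af=-\sum_s\xi_a(s)$. We conclude that

$$\mathbb E[D_af\,D_bf]\ge-\mathbb E\sum_{s,s'}\kappa(s,s')\,\xi_a(s)\,\xi_b(s').\tag{11}$$

*Step 2: expanding $\kappa$.* Let $d(s,s')=G(s,s')-G(s,j)-G(i,s')+G(i,j)$. Then $|d|\le m_{ab}\le1$ and $\nu(s,s')\propto c_a(s)c_b(s')e^{d(s,s')}$. Therefore

$$1+\kappa(s,s')=\frac{e^{d(s,s')}\,\langle e^{d(\cdot,\cdot)}\rangle}{\langle e^{d(s,\cdot)}\rangle\,\langle e^{d(\cdot,s')}\rangle},$$

where brackets average the dotted arguments under $c_a\otimes c_b$. Taylor expansion gives

$$\kappa(s,s')=d(s,s')-\langle d(s,\cdot)\rangle-\langle d(\cdot,s')\rangle+\langle d(\cdot,\cdot)\rangle+\mathrm{err}(s,s'),$$

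with $|\mathrm{err}|\le C_0m_{ab}^2$ for an absolute constant $C_0$. Move the centering from $d$ to $\xi$ by putting

$$u_a(s)=\xi_a(s)-c_a(s)\sum_{s''}\xi_a(s'')=c_a(s)\bigl(f(x^{a\leftarrow s})-E_af(x)\bigr).$$

The vector $u_a$ sums to zero, does not depend on $b$, and has $\|u_a\|^2\le\mathrm{Var}_af$. The sum in (11) is at most

$$\sum_{s,s'}u_a(s)\,u_b(s')\,G(x^{a\leftarrow s,b\leftarrow s'})+C_0\,m_{ab}^2\,\|\xi_a\|_1\|\xi_b\|_1.\tag{12}$$

*Step 3: summing over pairs.* Write $e_\sigma$ for the unit vectors of $\mathbb R^\Gamma$. Define balanced vectors $\hat u_t$ by

$$\hat u_t(v,\cdot)=\sum_su_{(t-1,v)}(s)\,e_{(s,\,x_{t,v})}+\sum_su_{(t,v)}(s)\,e_{(x_{t-1,v},\,s)}.$$

The function $G_t$ contributes to the first term of (12) only when both sites lie at times $t-1$ or $t$. So these terms add up to

$$\sum_tQ_{G_t}(y_t;\hat u_t)\le\delta\sum_t\|\hat u_t\|^2\le4\delta\sum_a\|u_a\|^2,$$

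which has expectation at most $4\delta\,\mathcal E(f)$.

By (10), the second terms add up to at most $8C_0B\delta\sum_a\|\xi_a\|_1^2$. Moreover, $\mathbb E\|\xi_a\|_1^2\le2\,\mathbb E\,\mathrm{Var}_af$. Now (9) yields

$$\mathbb E[(\mathcal Lf)^2]\ge(\gamma_0-4\delta-16C_0B\delta)\,\mathcal E(f).$$

Choose $\delta_0$ so that the coefficient is at least $\gamma=\gamma_0/2$, and apply the inequality to the eigenfunctions of $\mathcal L$. □

Write $\mathrm{osc}(f)=\sum_a\nabla_af$, where the sum ranges over sites.

**Lemma 4.4.** There are $C_1,c_1>0$, depending only on $B$ and $|\Sigma|$, with the following property. In a $(B,\delta_0)$-flat chain, let $f$ depend only on times up to $t$, and $f'$ only on times from $t+L$ on, where $L\ge1$. Then

$$|\mathrm{Cov}(f,f')|\le C_1e^{-c_1L}\,\mathrm{osc}(f)\,\mathrm{osc}(f').$$

*Proof.* For $a\ne b$, let $M_{ab}$ be the largest change in total variation of the conditional law at $b$ that can be caused by changing $x_a$. Put $M_{aa}=0$. This entry vanishes when the times of $a$ and $b$ differ by more than 1, and it is at most $m_{ab}$ for different objects. The column sums of $M$ are thus at most $B'=4B+2$.

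For every function $\varphi$ we have $\nabla_a(E_b\varphi)\le\nabla_a\varphi+M_{ab}\nabla_b\varphi$. For large $j$, the operator $\mathrm{Id}-(r/j)\mathcal L$ is a convex combination of $\mathrm{Id}$ and the $E_b$. Applying it $j$ times and letting $j\to\infty$ gives the entrywise inequality

$$\nabla(e^{-r\mathcal L}f')\le e^{rM}\,\nabla f'.$$

It takes at least $L$ factors $M$ to reach a time up to $t$. Hence

$$\sum_{a\text{ at times}\le t}\nabla_a(e^{-r\mathcal L}f')\le\sum_{j\ge L}\frac{(rB')^j}{j!}\,\mathrm{osc}(f')\le e^{-L+erB'}\mathrm{osc}(f').$$

Put $r_0=L/(2eB')$ and use the identity

$$\mathrm{Cov}(f,f')=\mathrm{Cov}(f,e^{-r_0\mathcal L}f')+\int_0^{r_0}\sum_a\mathbb E\bigl[D_af\;D_ae^{-r\mathcal L}f'\bigr]\,dr .$$

Standard deviations are bounded by osc, and $|D_a\varphi|\le\nabla_a\varphi$. By lemma 4.3 and the preceding estimate, the right side has absolute value at most

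$$(e^{-\gamma r_0}+r_0e^{-L/2})\,\mathrm{osc}(f)\,\mathrm{osc}(f').\qquad\square$$

### 4.2. Decomposition into flat chains

Put $B=5B_0$ and take $\delta_0$ from lemma 4.3. Apply theorem 3.6 with $\delta=\delta_0/2$. This fixes $\lambda$, $k$ and the partitions $\Pi_t$.

For a class $U$ of $\Pi_t$, let $N_U(y)=\sum_{v\in U}e_{y_v}$ be its vector of transition counts. A *count label* $z$ for time $t$ assigns to each class a vector $z_U\in\{-|U|,\dots,2|U|\}^\Gamma$. There are at most $(3n+1)^{k|\Gamma|}$ labels. Define

$$G_t(y;z)=H_t(y)-\sum_U\frac{B_0}{2|U|}\,\|N_U(y)-z_U\|^2.\tag{13}$$

We check that this function is flat. Changing one transition changes the subtracted sum by at most $4B_0$. The mixed differences of that sum are at most $2B_0/|U|$ within a class $U$, and zero between classes. Finally,

$$
\begin{aligned}
Q_{G_t}(y;u)&=Q_{H_t}(y;u)-\sum_U\frac{B_0}{|U|}\sum_{v\ne w\in U}\langle u_v,u_w\rangle\\
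&\le Q_{H_t}(y;u)-B_0\|\Pi_tu\|^2+\frac{B_0k}{n}\|u\|^2 .
\end{aligned}
$$

By theorem 3.6, $G_t(\cdot;z)$ is $(B,\delta_0)$-flat for every label $z$, provided that $n\ge\max\{1/\lambda,\ 4B_0k/\delta_0\}$.

Summing over labels recovers $H_t$ almost exactly. Put

$$\Theta_t=\prod_U\Bigl(\sum_{|j|\le|U|}e^{-B_0j^2/(2|U|)}\Bigr)^{|\Gamma|}.$$

For an integer count between 0 and $|U|$, its difference from the label runs through all integers $j$ with $|j|\le|U|$, and through some others. The terms with $|j|>|U|$ make up at most a fraction $e^{-B_0|U|/2}$ of the sum over all integers. Therefore

$$1\le\frac{\sum_ze^{G_t(y;z)}}{\Theta_t\,e^{H_t(y)}}\le\bigl(1-e^{-n/(2k)}\bigr)^{-k|\Gamma|}.\tag{14}$$

For a sequence $\boldsymbol z$ of labels put

$$Z_{s,t}(\boldsymbol z)=\frac1{|X|}\sum_{x\in X}\exp\sum_{j=s}^tG_j(y_j;z_j),$$

with $Z_{t+1,t}=1$. This number depends only on $z_s,\dots,z_t$. Table 1 gives the algorithm.

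**Table 1.** Algorithm *sum-over-counts*.

| Step | Action |
|---|---|
| 1 | Compute $\Pi_1,\dots,\Pi_T$. |
| 2 | Let $L\ge1$ be least with $4C_1B^2n^2e^{-c_1L}\le\varepsilon/(4T)$. Put $s(t)=\max\{1,t-L\}$. |
| 3 | For every $t$ and all labels $z_{s(t)},\dots,z_t$, compute an estimate $R_t$ of $Z_{s(t),t}/Z_{s(t),t-1}$ within a factor $e^{\varepsilon/(4T)}$. |
| 4 | Compute $S=\sum_{\boldsymbol z}\prod_tR_t(z_{s(t)},\dots,z_t)$ by eliminating $z_1,z_2,\dots$ in order. |
| 5 | Return $\lvert X\rvert\,S/\prod_t\Theta_t$. |

**Theorem 4.5.** For every dynamic mean network $\Phi$, every $\eta>0$ and every $K\ge1$, there are constants $\lambda,C>0$ and a randomized algorithm with the following property. Given an $(\eta,K,\lambda)$-admissible structure $\mathcal D$, any instantiation $I$, and $\varepsilon\in(0,1)$, the algorithm returns, with probability at least $3/4$, a number within a factor $e^\varepsilon$ of $P_{\mathcal D}(I)$. Its running time is at most

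$$(nT/\varepsilon)^C\cdot n^{C\min\{T,\ \log(nT/\varepsilon)\}}.$$

*Proof.* Suppose first that $n$ is below a suitable constant, or that $T/\varepsilon>e^{n/(4k)}$. We then use the exact forward algorithm on the state space $\Sigma^V$. Its cost $T|\Sigma|^{2n}n^{O(1)}$ is polynomial in $nT/\varepsilon$.

In all other cases the functions (13) are flat, and the $T$-th power of the upper bound in (14) is at most $e^{\varepsilon/4}$. So

$$\frac{|X|}{\prod_t\Theta_t}\sum_{\boldsymbol z}Z_{1,T}(\boldsymbol z)\tag{15}$$

is within a factor $e^{\varepsilon/4}$ of $P_{\mathcal D}(I)$. We run *sum-over-counts*.

*Truncating the past.* Fix $\boldsymbol z$ and a time $t$ with $s=s(t)>1$. For $\alpha,\beta\in[0,1]$ define

$$\phi(\alpha,\beta)=\log\frac1{|X|}\sum_{x\in X}\exp\Bigl(\sum_{j=1}^{s-2}G_j+\alpha G_{s-1}+\sum_{j=s}^{t-1}G_j+\beta G_t\Bigr).$$

Clearly $\phi(1,1)-\phi(1,0)=\log(Z_{1,t}/Z_{1,t-1})$. At $\alpha=0$, the times up to $s-2$ are independent of the later ones. Thus $\phi(0,1)-\phi(0,0)=\log(Z_{s,t}/Z_{s,t-1})$.

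The derivative $\partial_\alpha\partial_\beta\phi$ is the covariance of $G_{s-1}$ and $G_t$ in a $(B,\delta_0)$-flat chain. These two functions depend on times at distance at least $t-s=L$, and each has osc at most $2Bn$. By lemma 4.4,

$$\Bigl|\log\frac{Z_{1,t}}{Z_{1,t-1}}-\log\frac{Z_{s,t}}{Z_{s,t-1}}\Bigr|\le4C_1B^2n^2e^{-c_1L}\le\frac{\varepsilon}{4T}.$$

For $s(t)=1$ the two ratios are equal. The ratios $Z_{1,t}/Z_{1,t-1}$ telescope. So if step 3 succeeds, $\prod_tR_t$ is within a factor $e^{\varepsilon/2}$ of $Z_{1,T}(\boldsymbol z)$ for every $\boldsymbol z$. With (15), this proves the accuracy claim.

*Implementing step 3.* Let $G=\sum_{j=s}^tG_j$. Its values lie in an interval of length at most $m=\lceil BnT\rceil$. For $0\le i<m$ let $\mu_i\propto e^{iG/m}$ on $X$. Then

$$Z_{s,t}=\prod_{i=0}^{m-1}\mathbb E_{\mu_i}\,e^{G/m}.$$

The values of each integrand differ by a factor of at most $e$. Hence a number of samples polynomial in $nT/\varepsilon$ gives the required relative accuracy.

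Every $\mu_i$ is a flat chain. Its random-scan Gibbs sampler has nonnegative spectrum, and by lemma 4.3 its gap is at least $\gamma'=\gamma/(n(T+1))$. Such a reversible chain is within total variation distance $\zeta$ of equilibrium after $\lceil\gamma'^{-1}\log(1/(\zeta\min_x\mu_i(x)))\rceil$ steps [19, theorem 12.4]. Since $\log(1/\min_x\mu_i(x))=O(nT)$, sampling takes polynomial time. Taking medians of repeated estimates makes all estimates correct simultaneously with probability at least $3/4$.

*Running time.* Steps 3 and 4 handle at most $T(3n+1)^{k|\Gamma|\min\{T,L+1\}}$ table entries, and $L=O(\log(nT/\varepsilon))$. □

A conditional probability is a quotient of two probabilities of instantiations. Theorem 4.5 therefore answers filtering, smoothing and prediction queries with the same type of guarantee, however unlikely the evidence is. For dense guards we may take $\lambda=0$, so no spectral condition remains to be checked.

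## 5. Lower bounds

The algorithm remembers $O(\log n)$ time steps, with $O(\log n)$ bits for each. We now show that this much information can matter. A proportion can store $\Theta(\log n)$ bits, and the fading memories of many objects can together compare proportions that are $\Theta(\log n)$ steps apart.

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. By [11], it implies that 3-colorability of $N$-vertex graphs has no randomized $2^{o(N)}$-time algorithm. Splitting an instance into groups of size $\sqrt N$ is a familiar route to quasi-polynomial lower bounds (compare [1]).

**Theorem 5.1.** There is a dynamic mean network $\Phi_0$, with all guards tautological and all conditional probabilities in $[1/4,3/4]$, for which the following holds. Under the randomized exponential time hypothesis, no randomized algorithm approximates $P_{\mathcal D}(I)$ within a factor 2 in time $n^{o(\log n)}$, even on structures with $T\le\log n$.

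*Proof.* *The network.* Let $\mathrm{ent}(m)=-m\log m-(1-m)\log(1-m)$. Take a piecewise polynomial $C^2$ function $\chi:[0,1]\to[0,1]$ that equals 1 on $[1/3,2/3]$ and vanishes near 0 and 1. Define

$$g_1=\tfrac12\chi e^{-\mathrm{ent}}+\tfrac14(1-\chi),\qquad g_2(m)=(2m-1)_+^3,$$

where $a_+=\max\{a,0\}$. Both functions are $C^2$. Also $1/4\le g_1\le\frac12e^{-\mathrm{ent}}$, with equality on the right throughout $[1/3,2/3]$.

The predefined relations are $write(t,v)$, $lo(t,v,w)$ and $hi(t,v,w)$. Let $m_t$, $a$ and $a'$ be the means over all objects $w$ of $\mathtt{coin}(t,w)$, $lo(t,v,w)$ and $hi(t,v,w)$. The formula

$$b\equiv mean_{g_2}\{\!|m_t,1-a\mid\emptyset;true|\!\}\cdot mean_{g_2}\{\!|a',1-m_t\mid\emptyset;true|\!\}$$

has value $(m_t-a)_+^3(a'-m_t)_+^3$. It is a bump on an interval that the input chooses for each pair $(t,v)$. The network is

$$
\begin{aligned}
F_{\mathtt{coin}}&\equiv\tfrac12,\\
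F_{\mathtt{level}}&\equiv mean_{g_1}\{\!|\mathtt{coin}(t,w)\mid w;true|\!\},\\
F_{\mathtt{mem}}&\equiv write(t,v)\bigl(\tfrac12+\tfrac14b\bigr)+(1-write(t,v))\bigl(\tfrac14+\tfrac12\mathtt{mem}(t-1,v)\bigr),\\
F_{\mathtt{obs}}&\equiv b\bigl(\tfrac14+\tfrac12\mathtt{mem}(t,v)\bigr)+\tfrac12(1-b).
\end{aligned}
$$

*The instance.* Given a graph on $N\ge2$ vertices, put $T=\lceil\sqrt N\rceil$. After adding isolated vertices, divide it into $T$ groups of $T$ vertices. Number the $d=3^T$ colorings of each group. Call $(s,t,i,j)$, with $s<t$, *compatible* if coloring $i$ of group $s$ and coloring $j$ of group $t$ together properly color the union of the two groups.

Put $M=d^8$ and $n=6T^2d^2M$. Then $T\le\log n=O(T)$. Divide $[1/3,2/3]$ into $d$ intervals of equal length, and let $b_i$ be the bump on the $i$-th interval. No two bumps are positive at the same point. Each attains its maximum $b_{\max}=(6d)^{-6}$ at the midpoint of its interval. All endpoints and midpoints are multiples of $1/n$.

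Give each compatible quadruple $(s,t,i,j)$ its own $M$ objects. For such an object $v$, make $write$ true only at time $s$. Choose $lo$ and $hi$ to select bump $b_i$ at time $s$ and bump $b_j$ at time $t$. The evidence $I$ sets $\mathtt{obs}(t,v)$ to true for these objects, and sets all $\mathtt{level}$ atoms to true.

*The probability of the evidence.* Condition on the coins, and encode $\mathtt{mem}$ by $\pm1$. For an object assigned to $(s,t,i,j)$, its expectation is $b_i(m_s)/2$ at time $s$, and it halves in each later step. The object's observation therefore has probability

$$\tfrac12\bigl(1+2^{s-t-2}\,b_i(m_s)\,b_j(m_t)\bigr).$$

Given the coins, different objects are independent. Hence

$$P_{\mathcal D}(I)=\sum_{m_1,\dots,m_T}\ \prod_t\Bigl[\binom n{nm_t}2^{-n}g_1(m_t)^n\Bigr]\prod_{\text{compatible}}\Bigl(\frac{1+2^{s-t-2}b_i(m_s)b_j(m_t)}2\Bigr)^M.$$

We use the standard bounds $e^{n\,\mathrm{ent}(m)}/(n+1)\le\binom n{nm}\le e^{n\,\mathrm{ent}(m)}$. They show that each square bracket is at most $4^{-n}$, and at least $4^{-n}/(n+1)$ when $m_t\in[1/3,2/3]$. With $q$ the number of compatible quadruples, put

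$$Y=4^{-nT}\,2^{-Mq}\prod_{s<t}\bigl(1+2^{s-t-2}b_{\max}\bigr)^M.$$

If the graph is 3-colorable, let the $m_t$ be the midpoints belonging to a proper coloring. This one summand gives $P_{\mathcal D}(I)\ge(n+1)^{-T}Y$.

Now suppose it is not. In every summand, each pair $s<t$ has at most one quadruple with a nonzero product of bumps. Some pair has none, since otherwise the $m_t$ would determine a proper coloring. Thus

$$P_{\mathcal D}(I)\le(n+1)^T\,Y\,\bigl(1+2^{-T-1}b_{\max}\bigr)^{-M}.$$

Here $M\log(1+2^{-T-1}b_{\max})=\Omega((9/2)^T)$, whereas $T\log(n+1)=O(T^2)$. For large $N$, a factor-2 approximation distinguishes the two cases. The instance is built in time $2^{O(\sqrt N)}$, and $n^{o(\log n)}=2^{o(N)}$. □

Outside the class of theorem 4.5, simpler reductions give NP-hardness.

**Theorem 5.2.** Each of the following relaxations, taken alone, allows a fixed network for which approximating $P_{\mathcal D}(I)$ within a factor 2 is NP-hard:

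(a) conditional probabilities may equal 0 or 1;

(b) *noisy-or* may be used;

(c) guard matrices need not be diffuse;

(d) a probabilistic relation may have two object arguments.

*Proof.* We compute the maximum cut of a graph with $p\ge2$ vertices. An attribute $\mathtt c$, initially a fair coin, marks one side of a cut.

In each construction $P_{\mathcal D}(I)$ is the average of $2^r$ positive weights, where $r$ is the number of relevant coins. The largest weight is a known function of the maximum cut. It suffices that this function grows by a factor greater than $2^{r+2}$ whenever the maximum cut grows by 1.

(a) The objects are the vertices, and $\mathtt c$ is copied unchanged through $T=8p^2$ steps. Two nested means over all objects compute $\mathrm{cut}/p^2$. Observe as true all $pT$ atoms of an attribute with probability $\frac14+\mathrm{cut}/(2p^2)$. Here $r=p$, and the factor is at least $(1+1/(2p^2))^{8p^3}\ge2^{4p}$.

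(b) Take $T=1$, one object for each vertex, and $6p$ objects for each edge. For an edge object $v$, apply *noisy-or* over all $w$ to $incident(v,w)\,\mathtt c(w)$ and to $incident(v,w)(1-\mathtt c(w))$. The product $F$ of the two results indicates that the edge is cut. Observe as true, on every edge object, an attribute with probability $\frac14+\frac12F$. Here $r=p$, and the factor is $3^{6p}$.

(c) In (b), use means guarded by $incident$ instead. Now $F=1/4$ on cut edges and $F=0$ on the others. The factor is $(3/2)^{6p}$.

(d) Take $T=1$ and replace each vertex by $p$ twins. The cut size is multilinear in the fractions of twins on each side, so the maximum cut is multiplied by $p^2$. For every edge of the new graph, observe as true one binary atom that has probability $3/4$ if the edge is cut and $1/4$ otherwise. Here $r=p^2$, and the factor is $3^{p^2}$. □

## 6. Conclusion

A mean over many atoms makes the dependency graph of a relational model large, but it also restricts how those atoms can interact. For dynamic mean networks with probabilities bounded away from 0 and 1 and with sufficiently diffuse guards, this restriction reduces the cost of approximate inference from exponential to quasi-polynomial. The result holds for arbitrary evidence and needs no symmetry between objects. Under the randomized exponential time hypothesis, the exponent $O(\log n)$ cannot be improved for the class as a whole.

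Two questions remain open. The network of theorem 5.1 uses non-analytic combination functions, so we do not know whether networks with *mean* alone, such as (1), admit a polynomial-time approximation for unbounded horizons. Our constants come from an iterated regularity argument and are far too large for direct use. It would be useful to know for which models a few explicitly given counts suffice.
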